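\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\begin{document}

\title{A short proof of the oracle inequality for \\ simultaneous regression in RADWT dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the oracle inequality of De Canditiis and De Feis for the grouped lasso in multichannel regression. The penalty mixes single coefficients with groups of size $K$, and the original argument imports a different tail inequality for each kind. Here both kinds are handled at once, by translating the density of the norm of a Gaussian vector beyond its mode. This requires only $1+z\le e^z$; no exponential moment, optimization or concentration theorem is involved. The theorem is obtained in full, with a slightly higher confidence level.
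\end{abstract}

{\bf Keywords} grouped LASSO, oracle inequality, multichannel, chi distribution

2020 MSC: 62G08, 62J07, 60E15

\section{Introduction}
\label{sec:intro}

This paper concerns the joint estimation of $K$ noisy signals which have one component in common, and whose remaining components are built from the same few waveforms. Recordings from several EEG electrodes are a typical example. De Canditiis and De Feis \cite{DD} expand the two components in two Rational-Dilation Wavelet Transform (RADWT) frames \cite{BS}, and estimate the coefficients by a grouped lasso \cite{YL}. Their main result, \cite[Theorem 1]{DD}, is an oracle inequality for the sum of the prediction and estimation errors.

Such a result has a probabilistic part, showing that the penalty dominates the noise in every group, and a deterministic part, turning this into an error bound. The second part is a few lines of classical algebra. The first is where existing proofs call on outside results: in \cite{DD} it takes three propositions, which rest on a Gaussian and a chi-square maximal inequality from \cite{BvdG}. We replace all of these by one pointwise comparison of a density with its translate, followed by one union bound.

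Section \ref{sec:model} recalls the model. Section \ref{sec:inference} defines the estimator and compares our argument with earlier ones. The theorem is stated in Section \ref{sec:theory}, Section \ref{sec:conclusions} concludes, and the Appendix contains the entire proof.

\section{The data model}
\label{sec:model}

In channel $k$ one observes the vector
\begin{equation}\label{eq:channel}
\by^{(k)}=\bPsi\balpha+\bPhi\bbeta^{(k)}+\beps^{(k)}\in\R^n,\qquad k=1,\dots,K,
\end{equation}
where $\bPsi\in\R^{n\times d_1}$ and $\bPhi\in\R^{n\times d_2}$ are fixed dictionaries and the $\beps^{(k)}$ are independent $\mathcal N(\mathbf 0,\sigma^2I_n)$ vectors, with $\sigma>0$. Our working hypothesis on the dictionaries is:
\begin{itemize}
\item[(H)] all columns $\bPsi^{(j)}$ and $\bPhi^{(j)}$ have Euclidean norm at most $\sqrt n$.
\end{itemize}
Hypothesis (H3) of \cite{DD} asks for columns of norm $1$, while the variance computations in the Appendix of \cite{DD} correspond to Euclidean norm $\sqrt n$. Hypothesis (H) covers both conventions. No other property of the RADWT is needed.

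\section{Inference}
\label{sec:inference}

Put $N=nK$. Stacking the channels in (\ref{eq:channel}) gives
\begin{equation}\label{eq:model}
\by=\bX\btheta+\beps,\qquad
\bX=\begin{bmatrix}
\bPsi&\bPhi& &\mathbf 0\\
\vdots& &\ddots& \\
\bPsi&\mathbf 0& &\bPhi
\end{bmatrix},\qquad \beps\sim\mathcal N(\mathbf 0,\sigma^2I_N),
\end{equation}
where $\btheta$ lists $\balpha,\bbeta^{(1)},\dots,\bbeta^{(K)}$. Its coordinates are split into $d_1$ singletons $\alpha_j$ and $d_2$ groups $(\beta_j^{(1)},\dots,\beta_j^{(K)})$. For a group $g$ of either kind, let $m_g\in\{1,K\}$ be its size, $\btheta_g$ its coefficients and $\bX_g$ its columns. With $G^\star=(d_1+Kd_2)/(d_1+d_2)$, the norm and the estimator of \cite{DD} are
\[
\|\btheta\|_{2,1}=\frac1{\sqrt{G^\star}}\sum_g\sqrt{m_g}\,\|\btheta_g\|_2
\]
and
\begin{equation}\label{eq:estimator}
\hat\btheta\in\operatorname*{argmin}_{\btheta\in\R^{d_1+Kd_2}}
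\left\{\frac1N\|\by-\bX\btheta\|_2^2+\lambda\sqrt{G^\star}\,\|\btheta\|_{2,1}\right\}.
\end{equation}
The column of $\alpha_j$ consists of $K$ copies of $\bPsi^{(j)}$. The columns of $\beta_j^{(1)},\dots,\beta_j^{(K)}$ each contain one copy of $\bPhi^{(j)}$, in disjoint rows. Thus, by (H), every group satisfies
\begin{equation}\label{eq:gram}
\bX_g^t\bX_g=\rho_g^2\,I_{m_g}\qquad\text{with}\qquad 0\le\rho_g\le\sqrt{N/m_g}.
\end{equation}

\subsection{Connections with literature}

Write $R_m$ for the Euclidean norm of a standard Gaussian vector in $\R^m$. By (\ref{eq:gram}), controlling the noise means bounding the tails of $R_1$ and $R_K$. For this purpose \cite{DD} quotes Lemmas 6.2 and 8.1 of \cite{BvdG}, respectively. In the general theory of the grouped lasso, Lounici et al.\ \cite[Lemma 3.1]{LPGT} use a deviation bound for weighted sums of chi-square variables. The shortest treatments we know, such as \cite[Lemma 2]{BT} and recently \cite[Section S3.3]{YJ}, quote Gaussian concentration, which gives
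\begin{equation}\label{eq:conc}
P(R_m>\sqrt m+s)\le e^{-s^2/2},\qquad s\ge0.
\end{equation}

Inequality (\ref{eq:conc}) alone does not suffice here, because the theorem requires the $d_1$ singletons to be controlled at the level $r=\sqrt{x^2+2\log d_1}$. For $r\ge1$, a union bound based on (\ref{eq:conc}) gives $e^{r-1/2}e^{-x^2/2}$, and one based on the optimized chi-square Chernoff bound gives $\sqrt e\,r\,e^{-x^2/2}$. Both are unbounded in $d_1$. These routes therefore need a second, scalar inequality, with a proof of its own.

We centre instead at the mode $\sqrt{m-1}$. It vanishes for $m=1$, so one inequality (Proposition \ref{prop:tail}) serves all groups. That inequality is stronger than (\ref{eq:conc}), and yet it can be read directly off the density. We do not claim it as new. It follows from the scalar Gaussian tail bound and Pinelis's theorem that $R_m-\sqrt{m-1}$ is stochastically decreasing in $m$ \cite[Corollary 5.5]{P}. A similar estimate of the density ratio occurs in the proof of \cite[Theorem 6.3]{P}, and for $m=1$ translation is a textbook device. Our contribution is the observation that this device can replace all the probabilistic tools behind the theorem.

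The deterministic part is the usual basic inequality and cone argument of \cite{BRT} and \cite[Chapters 6 and 8]{BvdG}, which \cite{DD} also follows. We collect it in a single inequality, much as in \cite[Proposition 5]{BT}.

\section{Theoretical properties}
\label{sec:theory}

\noindent{\bf Notations:} for a set $S$ of groups, $|S|$ is the number of groups in it and $S^c$ is its complement. The vector $\btheta(S)$ agrees with $\btheta$ on the groups in $S$ and is zero elsewhere.

\medskip
\noindent{\bf Assumptions:} these are the same as in \cite{DD}.

\medskip
\noindent{\bf (A1)} The data follow (\ref{eq:model}) with $\btheta=\btheta_0$, and $S_0=\{g:\btheta_{0,g}\ne\mathbf 0\}$.

\medskip
\noindent{\bf (A2)} (Compatibility.) There is $\phi(S_0)>0$ such that
\[
G^\star\|\btheta(S_0)\|_{2,1}^2\le\frac{G^\star|S_0|}{\phi(S_0)^2}\,\frac{\|\bX\btheta\|_2^2}{nK}
\qquad\text{whenever}\quad\|\btheta(S_0^c)\|_{2,1}\le3\|\btheta(S_0)\|_{2,1}.
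\]

\begin{theorem}\label{th:oracle}
Assume {\rm (H)}, {\rm (A1)} and {\rm (A2)}. For $x>0$ let $\lambda_0=\max\{\lambda_0^{\balpha},\lambda_0^{\bbeta}/\sqrt K\}$, where
\begin{align*}
\lambda_0^{\balpha}&=\frac{2\sigma}{\sqrt{nK}}\sqrt{x^2+2\log d_1},\\
\lambda_0^{\bbeta}&=\frac{2\sigma}{\sqrt{nK}}\left(1+\sqrt{\frac{4x+4\log d_2}{K}}+\frac{4x+4\log d_2}{K}\right).
\end{align*}
If $\lambda\ge2\lambda_0$, then with probability at least $1-e^{-x^2/2}-e^{-x}$ every solution $\hat\btheta$ of (\ref{eq:estimator}) satisfies
\begin{equation}\label{eq:oracle}
\frac1{nK}\|\bX(\hat\btheta-\btheta_0)\|_2^2+\lambda\sqrt{G^\star}\,\|\hat\btheta-\btheta_0\|_{2,1}
\le\frac{4\lambda^2G^\star|S_0|}{\phi(S_0)^2}.
\end{equation}
\end{theorem}

See the Appendix for the proof.

This is \cite[Theorem 1]{DD}, except that the confidence level there is the smaller number $1-2e^{-x^2/2}-e^{-x}$. Moreover, the proof uses $\lambda_0^{\bbeta}$ only through the last bound in (\ref{eq:tau}). The theorem therefore remains true if the bracket in $\lambda_0^{\bbeta}$ is lowered to $(\sqrt{K-1}+\sqrt{2x+2\log d_2})/\sqrt K$, so that $d_2$ enters $\lambda_0^2$ through $\log d_2$ instead of $\log^2d_2$.

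\section{Conclusions}
\label{sec:conclusions}

The common and the channel-specific coefficients need no separate treatment in the oracle inequality of \cite{DD}. In both cases the noise is a multiple of a chi variable, whose density decays beyond its mode at least as fast as the standard Gaussian density. This fact, a union bound and the classical cone argument make up the whole proof.

\section*{Appendix}

The proof needs one preliminary result.

\begin{proposition}\label{prop:tail}
For every integer $m\ge1$ and every $s\ge0$,
\[
P\big(R_m>\sqrt{m-1}+s\big)\le e^{-s^2/2}.
\]
\end{proposition}

\begin{proof}
By polar coordinates, $R_m$ has density $f(r)\propto r^{m-1}e^{-r^2/2}$ on $r>0$. For $r>\sqrt{m-1}$ we have $(1+s/r)^{m-1}\le e^{(m-1)s/r}\le e^{rs}$, so
\[
f(r+s)=(1+s/r)^{m-1}e^{-rs}\,e^{-s^2/2}f(r)\le e^{-s^2/2}f(r).
\]
Integrate over $r>\sqrt{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
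\emph{The noise.} Put $\tau=\lambda\sqrt N/(4\sigma)$ and $\ell=x+\log d_2$. The condition $\lambda\ge2\lambda_0$ gives
\begin{equation}\label{eq:tau}
\tau\ge\sqrt{x^2+2\log d_1},\qquad
K\tau\ge\sqrt K+2\sqrt\ell\ge\sqrt{K-1}+\sqrt{2\ell}.
\end{equation}
Consider the event
\begin{equation}\label{eq:event}
\frac2N\|\bX_g^t\beps\|_2\le\frac\lambda2\sqrt{m_g}\qquad\text{for all groups } g.
\end{equation}
By (\ref{eq:gram}), $\|\bX_g^t\beps\|_2$ has the law of $\sigma\rho_gR_{m_g}\le\sigma\sqrt{N/m_g}\,R_{m_g}$, so group $g$ violates (\ref{eq:event}) with probability at most $P(R_{m_g}>m_g\tau)$. By (\ref{eq:tau}) and Proposition \ref{prop:tail}, the event fails with probability at most
\[
d_1P(R_1>\tau)+d_2P(R_K>K\tau)\le d_1e^{-x^2/2-\log d_1}+d_2e^{-\ell}=e^{-x^2/2}+e^{-x}.
\]

\emph{The error.} Suppose that (\ref{eq:event}) holds. Put $\bh=\hat\btheta-\btheta_0$, $C=G^\star|S_0|/\phi(S_0)^2$ and
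\[
E=\frac1N\|\bX\bh\|_2^2,\qquad
a=\sum_{g\in S_0}\sqrt{m_g}\,\|\bh_g\|_2,\qquad
b=\sum_{g\notin S_0}\sqrt{m_g}\,\|\bh_g\|_2.
\]
The objective in (\ref{eq:estimator}) is no larger at $\hat\btheta$ than at $\btheta_0$, and $\by-\bX\hat\btheta=\beps-\bX\bh$. Hence
\begin{equation}\label{eq:basic}
\begin{split}
E&\le\frac2N\sum_g(\bX_g^t\beps)^t\bh_g
+\lambda\sum_g\sqrt{m_g}\,\big(\|\btheta_{0,g}\|_2-\|\btheta_{0,g}+\bh_g\|_2\big)\\
&\le\frac\lambda2(a+b)+\lambda(a-b)=\frac\lambda2(3a-b).
\end{split}
\end{equation}
The first sum was bounded by Cauchy--Schwarz and (\ref{eq:event}). In the second, the bracket is at most $\|\bh_g\|_2$ for $g\in S_0$ and equals $-\|\bh_g\|_2$ otherwise.

Since $E\ge0$, (\ref{eq:basic}) gives $b\le3a$, so (A2) applied to $\bh$ gives $a^2\le CE$. Using (\ref{eq:basic}) again, in the form $\lambda b\le3\lambda a-2E$, we get
\[
E+\lambda(a+b)\le4\lambda a-E\le4\lambda\sqrt{CE}-E
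=4\lambda^2C-\big(\sqrt E-2\lambda\sqrt C\big)^2\le4\lambda^2C.
\]
This is (\ref{eq:oracle}).
\end{proof}

\end{document}
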